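# A Short Proof of Finite Termination for the Conjugate Gradient, Davidon-Fletcher-Powell and Guarded Powell Methods on Singular Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a convex quadratic function that has a minimum and whose Hessian has rank $m$. Cheng and Powers stated that the conjugate gradient, Davidon-Fletcher-Powell and Powell methods, with exact line searches, reach a minimum in at most $m$ iterations. A short proof is given, based on a subspace that contains the current gradient and loses one dimension per iteration. The first two methods are covered in full by a single induction. For Powell's method the original statement is false, as an example shows. That method makes all of its progress within $m$ iterations, and reaches a minimum if its directions remain independent. A small change in the rule for discarding directions removes this proviso.

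## 1. Introduction

Finite termination on positive definite quadratics is a classical property of the conjugate gradient (CG) method [2] and the Davidon-Fletcher-Powell (DFP) method [3]. Powell's derivative-free method [4] shares it when its directions remain independent. Theorem 1 of Cheng and Powers [1] asserts that, on a singular quadratic with a minimum, all three methods need at most $m$ iterations, where $m$ is the rank of the Hessian.

Adachi [5] had earlier obtained the rank bound for variable-metric methods. Hayami [6] derives it for CG by diagonalizing the Hessian and invoking the nonsingular theorem. Ek and Forsgren [7] give an economical treatment of nonsingular CG. The customary proofs establish, separately for each method, identities among all pairs of earlier directions or gradients.

The proof given here follows one shrinking subspace instead. The closest earlier argument is due to Vavasis (Ref. 8, Theorem 1). He proves termination of a secant method of his own, for a positive definite Hessian, by showing that an invariant subspace containing the gradient shrinks at every step. He then identifies his method with CG, using the known orthogonality of the CG residuals. O'Leary [9] also uses nested subspaces, for Broyden's nonsymmetric method. Writing CG in quasi-Newton form is likewise an existing device (see Ref. 10). The contribution here is a direct verification for the CG and DFP formulas together, valid for singular Hessians, and a treatment of Powell's method by the same dimension count.

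One part of the theorem in Ref. 1 cannot be proved as stated. Powell's basic method can stall away from the minimum, as Zangwill [11] showed in the nonsingular case. That part is therefore proved in corrected form.

Section 2 defines the problem and the methods. Section 3 contains the theorem and a singular counterexample to the uncorrected statement. Section 4 compares the proof with earlier ones. The proof, given in Appendix A, uses no result from the references.

## 2. Problem Formulation and Algorithms

The function to be minimized on $R^n$ is

$$f(x)=\tfrac12\langle x,Qx\rangle+\langle x,w\rangle+f_0,\qquad Q=Q^T\ge 0,\quad w\in R(Q). \tag{2.1}$$

Here $R(Q)$ and $N(Q)$ are the range and null space of $Q$, and $m=\dim R(Q)$. These are the hypotheses of Ref. 1. The gradient $g(x)=Qx+w$ always lies in $R(Q)=N(Q)^\perp$, and

$$f(x+td)=f(x)+t\langle g(x),d\rangle+\tfrac12t^2\langle d,Qd\rangle,\qquad g(x+td)=g(x)+tQd. \tag{2.2}$$

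Thus $x$ is a minimum exactly when $g(x)=0$. A *search* from $x$ along $d$ moves to any minimizer of $f$ on the line $x+td$.

**Property 2.1:** A search is always possible, and it ends with the gradient orthogonal to $d$. If $\langle g(x),d\rangle\ne0$, then $\langle d,Qd\rangle>0$, the step is nonzero, and $f$ strictly decreases. Otherwise $f$ and $g$ are unchanged.

**Proof:** If $Qd=0$, then $g(x)\perp d$, and $f$ and $g$ are constant on the line. If $Qd\neq0$, then $\langle d,Qd\rangle=\|Q^{1/2}d\|^2>0$, and the step is $t=-\langle g(x),d\rangle/\langle d,Qd\rangle$. The assertions follow from (2.2). ∎

Let $x_0$ be arbitrary and write $g_k=g(x_k)$. The CG and DFP methods stop when $g_k=0$. Otherwise they search from $x_k$ along

$$S_k=-H_kg_k \tag{2.3}$$

to obtain $x_{k+1}=x_k+\alpha_kS_k$. Put $p_k=\alpha_kS_k$ and $y_k=g_{k+1}-g_k=\alpha_kQS_k$.

**DFP method.** Here $H_0$ is any symmetric positive definite matrix, and

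$$H_{k+1}=H_k+\frac{p_kp_k^T}{\langle p_k,y_k\rangle}-\frac{(H_ky_k)(H_ky_k)^T}{\langle H_ky_k,y_k\rangle}. \tag{2.4}$$

The update preserves symmetry.

**CG method.** The directions are

$$S_0=-g_0,\qquad S_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}S_k. \tag{2.5}$$

This is (2.3) with

$$H_0=I,\qquad H_{k+1}=I-\frac{S_kg_{k+1}^T}{\|g_k\|^2}. \tag{2.6}$$

**Powell's method.** A list of directions $d_1,\dots,d_n$ is kept, initially the coordinate vectors $e_1,\dots,e_n$. The iteration from $x_k$ has three steps.

(i) *Sweep:* search along $d_1,\dots,d_n$ in turn, with steps $t_1,\dots,t_n$, arriving at $\tilde x_k$. If $f$ has not decreased, stop and return $x_k$.

(ii) Put $S_k=\tilde x_k-x_k=\sum_i t_id_i$, and search from $\tilde x_k$ along $S_k$ to obtain $x_{k+1}$.

(iii) Delete one direction from the list and append $S_k$.

The *basic rule*, used in Ref. 1, deletes $d_1$. The *guarded rule* deletes the first direction along which the sweep decreased $f$. The two rules agree whenever the search along $d_1$ makes progress. Safeguards of this kind go back to Powell [4], Zangwill [11] and Brent [12].

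**Remark 2.1:** The stopping test in (i) loses nothing. When it is met, the gradient is orthogonal to every $d_i$, by Property 2.1. All later directions would be combinations of the $d_i$, so $f$ would never decrease again.

## 3. The Main Convergence Theorem

The following observation serves all three methods.

**Property 3.1:** Let $W$ be a subspace, let $S$ satisfy $0\ne QS\in W$, and put $W'=W\cap S^\perp$. Then $\dim W'=\dim W-1$. A search along $S$, from any point with gradient in $W$, ends at a point with gradient in $W'$.

**Proof:** The vector $QS\in W$ is not orthogonal to $S$, which gives the dimension. The search changes the gradient by a multiple of $QS$ and makes it orthogonal to $S$. ∎

**Theorem 1:** Let $f$ satisfy (2.1), let $m$ be the rank of $Q$, and let $x_0$ be arbitrary.

(a) The CG method, and the DFP method with any symmetric positive definite $H_0$, are well defined and reach a minimum of $f$ in at most $m$ iterations.

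(b) Powell's method, under either rule, stops at an iterate $x_\ell$ with $\ell\le m$. Under the guarded rule, $x_\ell$ is always a minimum. Under the basic rule, it is a minimum if the final directions together with $N(Q)$ span $R^n$. This holds, in particular, if $t_1\neq0$ in each of the $\ell$ completed iterations.

**Proof:** See Appendix A, where Property 3.1 is shown to apply at every iteration to the subspaces

$$W_0=R(Q),\qquad W_{k+1}=W_k\cap S_k^\perp. \tag{3.1}$$

**Remark 3.1:** By part (b) and Remark 2.1, the basic method either reaches a minimum within $m$ iterations or remains forever at a larger value of $f$. Hence the bound of Ref. 1 is correct for every run that converges to a minimum at all.

**Remark 3.2:** In the proof of (a), $W_0$ may be any subspace that contains $g_0$ and is invariant under $QH_0$. This matrix has range $R(Q)$ and is similar to the symmetric matrix $H_0^{1/2}QH_0^{1/2}$. If it has $s$ distinct nonzero eigenvalues, then $g_0$ is a sum of at most $s$ of its eigenvectors. Taking their span as $W_0$ gives the familiar sharper bound of $s$ iterations.

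**Example:** The basic rule can fail. For $x=(a,b,c)$ let

$$f(x)=\tfrac12(a+b+c)^2+\tfrac12(b+c)^2,\qquad Q=\begin{bmatrix}1&1&1\\1&2&2\\1&2&2\end{bmatrix}.$$

Then $m=2$ and the minimum value is $0$. Start at $x_0=(2,-2,0)$, where $g_0=(0,-2,-2)$. The first sweep has steps $0,1,0$, so $S_0=e_2$. The search along $S_0$ makes no further move, and

$$x_1=(2,-1,0),\qquad g_1=e_1,\qquad f(x_1)=1.$$

(i) *Basic rule.* The list becomes $e_2,e_3,e_2$. Each entry is orthogonal to $g_1$, so the method never leaves $x_1$. This contradicts Theorem 1 of Ref. 1. Appendix A of that paper assumes that, after a zero step along a direction, later gradients remain orthogonal to that direction. Here the step along $e_1$ is zero, yet $g_1=e_1$.

(ii) *Guarded rule.* The list becomes $e_1,e_3,e_2$. The second sweep has steps $-1,\tfrac12,0$. The search along $S_1=(-1,0,\tfrac12)$ then ends at the minimum $x_2=(0,-1,1)$.

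## 4. Comparison with Earlier Proofs

For DFP, the classical proof [3] establishes positive definiteness of every $H_k$ by the Cauchy-Schwarz inequality. It then proves conjugacy and the relations $H_kQp_i=p_i$, for all $i<k$, by a joint induction. Appendix A uses none of these relations, not even the secant equation $H_{k+1}y_k=p_k$. The reason is that $H_{k+1}$ is examined only on $W_{k+1}$, where the middle term of (2.4) vanishes. One formula then gives both invariance and positivity.

For CG alone, the arguments of Refs. 2 and 7 are already short. The saving here is that CG needs no induction of its own. It is a brief check within the induction used for DFP, and the equivalence of the two methods is never needed.

For Powell's method, the usual proof [4, 12] rests on two theorems. The first says that successive searches along conjugate directions minimize $f$ over their span. The second says that minimizers on parallel subspaces differ by a conjugate direction. Here these are replaced by Property 3.1 and the fact that $W_k$ contains the difference of any two of its elements.

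Finally, singularity requires no separate reduction. Ref. 6 splits the iteration into range and null space components, and Ref. 1 carries identities over from the nonsingular theory. Here the dimension count simply starts from $R(Q)$.

## 5. Concluding Remarks

The rank bound has the same cause in all three methods: each iteration confines the gradient to a smaller subspace of $R(Q)$. This proves the CG and DFP assertions of Cheng and Powers without restriction. Their assertion for Powell's method is false as printed. It holds when the final directions and $N(Q)$ span the space, and it holds for every starting point under the guarded rule.

## Appendix A. Proof of Theorem 1

Let $W_k$ be defined by (3.1). Its elements are orthogonal to $S_0,\dots,S_{k-1}$.

**Part (a).** We show by induction that

$$g_k\in W_k,\qquad QH_kW_k\subset W_k,\qquad \langle z,H_kz\rangle>0\ \text{ for } 0\ne z\in W_k. \tag{A.1}$$

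This is clear for $k=0$. Suppose it holds for $k$, with $g_k\ne0$. Omit the index $k$ and denote the index $k+1$ by a prime.

Since $S=-Hg$, (A.1) gives $QS\in W$ and $\langle g,S\rangle<0$. By Property 2.1, $\alpha\ne0$ and $\langle S,QS\rangle>0$. Hence $y=\alpha QS$ lies in $W$ but not in $W'$. Property 3.1 gives $g'\in W'$ and $\dim W'=\dim W-1$.

Now fix $0\ne z\in W'$. It suffices to show that

$$H'z=Hv\ \text{ for some } v\in W,\qquad \langle y,H'z\rangle=0,\qquad \langle z,H'z\rangle>0. \tag{A.2}$$

Indeed, the first relation puts $QH'z$ in $W$. The second makes $QH'z$ orthogonal to $S$, and so puts it in $W'$.

*DFP.* The denominators in (2.4) are positive: $\langle p,y\rangle=\alpha^2\langle S,QS\rangle$, and $\langle Hy,y\rangle>0$ by (A.1). Since $z\perp p$,

$$H'z=Hv,\qquad v=z-\tau y\in W,\qquad \tau=\frac{\langle Hy,z\rangle}{\langle Hy,y\rangle}.$$

This value of $\tau$ gives $\langle y,Hv\rangle=\langle Hy,v\rangle=0$. Also $v\neq0$, because $0\ne z\in W'$ and $y\notin W'$. Therefore $\langle z,H'z\rangle=\langle v,Hv\rangle>0$.

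*CG.* By (2.5), $g+S$ is a multiple of $S_{k-1}$ (zero if $k=0$), so it is orthogonal to both $z$ and $g$. The first fact gives $z\perp g$, whence $Hz=z$ by (2.6). The second gives $\|g\|^2=-\langle g,S\rangle=\langle y,S\rangle$. Thus

$$H'z=z-\tau S=H(z+\tau g),\qquad \tau=\frac{\langle g',z\rangle}{\|g\|^2}=\frac{\langle y,z\rangle}{\langle y,S\rangle}.$$

This value of $\tau$ gives $\langle y,H'z\rangle=0$. Since $z\perp S$, also $\langle z,H'z\rangle=\|z\|^2>0$.

The induction is complete. If the method has not stopped before $x_m$, then $\dim W_m=0$, and so $g_m=0$. ∎

**Part (b).** We show that after $k$ completed iterations

$$g_k\in W_k,\qquad 0\ne QS_j\in W_j\ \ (j<k),\qquad \text{the list ends with } S_0,\dots,S_{k-1}. \tag{A.3}$$

This is clear for $k=0$. Suppose it holds for $k$, and that the next sweep decreases $f$.

Before the last $k$ searches of the sweep, the gradient lies in $W_0$, as every gradient does. By Property 3.1, those searches carry it successively into $W_1,\dots,W_k$. Consequently

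$$QS_k=g(\tilde x_k)-g_k\in W_k.$$

Also $QS_k\ne0$, because $f$ is not constant along $S_k$. Property 3.1, applied at $\tilde x_k$, gives $g_{k+1}\in W_{k+1}$.

Let $d_r$ be the first direction along which the sweep decreases $f$. The earlier searches leave the gradient unchanged, so $\langle g_k,d_r\rangle\ne0$. Since $g_k\in W_k$, the direction $d_r$ is not among the last $k$ entries. Deleting either $d_1$ or $d_r$ therefore preserves those entries, and (A.3) holds for $k+1$.

By (A.3) and Property 3.1, $\dim W_k=m-k$. Hence the method stops at some $x_\ell$ with $\ell\le m$. The gradient $g_\ell$ is orthogonal to every listed direction, by Property 2.1, and to $N(Q)$. If these span $R^n$, then $g_\ell=0$.

Finally, replacing $d_i$ by $S_k=\sum_jt_jd_j$ turns a basis into a basis whenever $t_i\ne0$. This is always so under the guarded rule, and it is so under the basic rule when $t_1\neq0$. ∎
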